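# The Tie-Breaking Bias of Quasi-Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a quasi-homogeneous network approaches a KKT point of a maximum-margin problem whose objective involves only the highest-rate parameters. This problem can have a continuum of solutions that define different classifiers. We ask which one gradient flow chooses. Under nondegeneracy conditions, we show that one of three quantities breaks the tie. If the gap between the two highest rates is below $1/2$, it is the *norm* of the parameters of second-highest rate. If the gap is above $1/2$, it is the *entropy* of the support-vector multipliers, which is minimized. At exactly $1/2$ the two are added. Both can be overruled by *flatness* when the curvature of the problem falls below an explicit threshold, although the dynamics have no noise and no step size. We also prove a converse: isolated local minimizers of the relevant quantity attract open sets of initializations. Polynomial examples show that each mechanism changes the limiting classifier. In one of them, vanishing weight decay selects the tied solution of smallest norm and gradient flow selects the one of largest norm.

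## 1 Introduction

The implicit bias of an optimizer is usually described by an optimization problem that its limit solves. The description is complete only if that problem determines the classifier. Kunin, Yamamura, Ma and Ganguli (2023) derived such a problem for *quasi-homogeneous* networks, in which different parameters scale at different rates. This class allows biases, skip connections and normalization. Their objective is the norm of the highest-rate parameters alone. For a fully connected ReLU network, it is the square of a single number, the output bias.

All other parameters are free to move as long as the margin constraints hold, and moving them changes the classifier. Does gradient flow have a preference among these tied solutions, or does it retain whatever the initialization left behind?

A natural guess is that it minimizes the norm of the next group of parameters. We determine when this guess is right and what replaces it otherwise. Theorem 4.1 gives the second optimization problem that the limit solves, and Theorem 4.2 gives a converse. Sections 5 and 6 work out the consequences in function space.

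## 2 Background and Related Work

**Maximum-margin bias.** Soudry et al. (2018) established this bias for linear models, and Lyu & Li (2020) and Ji & Telgarsky (2020) for homogeneous networks. Kunin et al. (2023) treated quasi-homogeneous networks, and Cai et al. (2025) nearly homogeneous ones. The nonlinear results end at the KKT conditions of one margin problem and do not distinguish the solutions considered here. Neither does the Euclidean direction $\theta/\|\theta\|$, whose limit is the same for all of them. The cascading conjecture of Kunin et al. concerns a different situation, in which the highest-rate parameters vanish from the limit.

**Secondary objectives.** The closest work is Nacson et al. (2019). For sums of homogeneous models, they wrote the norm-constrained margin path as the minimizer of a sum of block norms with widely separated weights. For homogeneous models, they refined the constrained path by lexicographic margins. These refinements concern static paths, and Section 5 shows that gradient flow can choose differently. Selection by an explicit vanishing regularizer is classical in convex optimization (Attouch & Cominetti, 1996). Boursier et al. (2025) analyzed it on manifolds of minimizers of a nonconvex loss.

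**Entropy and flatness.** Entropy is the convex conjugate of log-sum-exp, up to sign. It appears in dual analyses of the exponential loss (Ji & Telgarsky, 2021) and of exponential penalties, which select the dual solution of *maximum* entropy (Cominetti & San Martín, 1994). Here it selects among primal solutions and is minimized. Drift toward flat minima is known to result from label noise (Blanc et al., 2020; Li et al., 2022) and from large steps (Arora et al., 2022). In those works a persistent displacement from the minimizers exerts a force along them. Our mechanism is similar, but the displacement is a transient of gradient flow that decays slowly.

## 3 Defining Ties and Tie-Breakers

Consider a binary classifier $f(x;\theta)$ with margins $q_i(\theta)=y_if(x_i;\theta)$ and loss $\mathcal L=\frac1n\sum_ie^{-q_i}$. It is *$\Lambda$-quasi-homogeneous* if $f(x;e^{\alpha\Lambda}\theta)=e^\alpha f(x;\theta)$ for all $\alpha\in\mathbb R$. We take $\Lambda$ diagonal, with at least two distinct entries $\lambda_1>\lambda_2>\dots\ge0$. Let $P_\ell$ project onto the parameters of rate $\lambda_\ell$, and set
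$$N_\ell(z)=\tfrac{\lambda_\ell}{2}\|P_\ell z\|^2,\qquad \Delta=\lambda_1-\lambda_2 .$$
The asymmetric maximum-margin problem of Kunin et al. is
$$\text{minimize } N_1(z)\quad\text{subject to } q_i(z)\ge1\quad\forall i\in[n].\tag{P}$$

**Definition 3.1 (Regular Solution).** A feasible point $z^*$ is *regular* if its active constraints split as $I\sqcup J$, with $I\neq\emptyset$, so that the following hold.

1. The $q_i$ with $i\in I$ are smooth near $z^*$ and have linearly independent gradients. Moreover $\nabla N_1(z^*)=\sum_{i\in I}\bar\mu_i\nabla q_i(z^*)$ with all $\bar\mu_i>0$.
2. On the manifold $Q=\{q_i=1,\ i\in I\}$, the point $z^*$ is a local minimizer of $N_1$. The nearby points with the same value form a smooth manifold $M$, and the Hessian of $N_1|_Q$ has kernel exactly $TM$.
3. The map $P_1|_M$ has constant rank, so that $F=\{z\in M:P_1z=P_1z^*\}$ is a manifold.
4. Some $V\in T_{z^*}F$ is *inward*, meaning that $\langle h,V\rangle>0$ for all $j\in J$ and all $h$ in the Clarke subdifferential $\partial^\circ q_j(z^*)$.

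The *tie set* $\mathcal T$ is the set of feasible points of $F$.

The constraints in $J$ have zero multiplier and form the walls of $\mathcal T$. They need not be smooth. We call $z^*$ a *KKT point on $\mathcal T$* of a smooth function $G$ if $dG(V)\ge0$ for every inward $V$. App. A shows that this is the usual multiplier rule.

**Definition 3.2 (Entropy).** For $\mu\ge0$, let $|\mu|=\sum_i\mu_i$ and $S(\mu)=\sum_i\mu_i\log(|\mu|/\mu_i)$. Each $z\in M$ has unique multipliers $\bar\mu(z)$ supported on $I$, and we write $S(z)=S(\bar\mu(z))$.

Euler's identity gives $|\bar\mu|=2\lambda_1N_1$, which is constant on $M$. Thus $S$ is a fixed multiple of the Shannon entropy of the normalized multipliers. It is small when few support vectors carry most of the weight.

**Definition 3.3 (Relaxation Rates).** Let $A$ be the Hessian of $N_1|_Q$ at $z\in M$. A number $c>0$ is a *relaxation rate* if some $X\in T_zQ\setminus T_zM$ satisfies
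$$A(X,Y)=c\,\langle P_1X,P_1Y\rangle\qquad\forall\,Y\in T_zQ.$$
It is *simple* if $X$ is unique up to scaling, modulo $T_zM$. We write $c_1(z)$ for the smallest rate, with $c_1=\infty$ if there is none.

The relaxation rates are the curvatures of (P) in the highest-rate parameters after all other parameters have been re-optimized. A simple rate is a smooth function on $M$.

**Definition 3.4 (Potential).** The *exponent* $\delta$ and the *potential* $\Phi:M\to\mathbb R$ are given by any applicable row of the following table. A relaxation rate is *slow* if it is smaller than $\delta/2$.

| Condition | $\delta$ | $\Phi$ |
|---|---|---|
| $\Delta<1/2$ | $2\Delta$ | $N_2$ |
| $\Delta=1/2$ | $1$ | $N_2+S$ |
| $\Delta>1/2$ | $1$ | $S$ |
| $\Delta<1$ and $S$ is constant on $M$ | $2\Delta$ | $N_2$ |

The last row matters because a nonconstant entropy requires some structure in the data.

**Proposition 3.1.** *Suppose the $q_i$ are semialgebraic, and replace each $q_i$ by $t_iq_i$. For almost every $(t_i)\in(0,\infty)^n$, the entropy is locally constant on $M$ at every regular solution.*

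**Examples.** We describe these objects for two standard architectures.

*Fully connected ReLU networks with biases.* At depth $L$, the weights have rate $1/L$ and the biases of layer $l$ have rate $l/L$, so $\Delta=1/L$. The highest-rate block is the scalar output bias. It vanishes on $T_zQ$, so there are no relaxation rates. Ties can be very large. Suppose a training point of margin one makes every last-hidden-layer preactivation negative. Then every nearby feasible network with the same output bias is a local solution of (P).

*Normalized channels.* Let $f=\sum_ja_j\gamma_j\psi(x;u_j)$ with $\psi$ smooth and scale invariant in $u_j$. Give $a_j,\gamma_j$ rate $1/2$ and $u_j$ rate $0$, so that $\delta=1$. At a regular solution, a channel with $a_j=\gamma_j=0$ contributes the rates $\frac12\pm\sum_i\bar\mu_iy_i\psi(x_i;u_j)$. One of them is slow unless this correlation is exactly zero.

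## 4 Quasi-Homogeneous Tie-Breaking Bias

We normalize the parameters by the smoothed margin:
$$s=\log\frac1{n\mathcal L},\qquad z=s^{-\Lambda}\theta .$$
Our assumptions are as follows.

- **A1** (*Quasi-Homogeneity*). The model is $\Lambda$-quasi-homogeneous, with $\Lambda$ as above.
- **A2** (*Chain Rule*). Each $q_i$ is locally Lipschitz and admits a chain rule in the sense of Davis et al. (2020).
- **A3** (*Gradient Flow*). $\frac{d\theta}{dt}\in-\partial^\circ\mathcal L(\theta)$ for almost every $t$.
- **A4** (*Normalized Convergence*). $s(t)\to\infty$ and $z(t)\to z^*$.

These follow from the hypotheses of the main theorem of Kunin et al. (App. A). We add two assumptions on the limit.

- **A5** (*Regular Tie*). The point $z^*$ is a regular solution.
- **A6** (*Non-Resonance*). No relaxation rate at $z^*$ equals $\delta/2$, and the slow rates are simple.

**Theorem 4.1 (Tie-Breaking).** *Under A1 to A6, the limit $z^*$ is a KKT point of*
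$$\text{minimize } G(z)\quad\text{subject to } z\in\mathcal T,$$
*where $G$ is either the potential $\Phi$ or a slow relaxation rate. In particular, $G=\Phi$ whenever $c_1(z^*)>\delta/2$.*

The converse does not assume convergence.

**Theorem 4.2 (Attraction).** *Assume A1 to A3, and let $z^*$ be a regular solution with $P_1$ constant on $M$. Put*
$$G=\begin{cases}\Phi&\text{if } c_1(z^*)>\delta/2,\\ c_1&\text{if } c_1(z^*)<\delta/2\text{ and }c_1\text{ is simple}.\end{cases}$$
*If $z^*$ is a strict local minimizer and an isolated KKT point of $G$ on $\mathcal T$, then $s(t)\to\infty$ and $z(t)\to z^*$ from a nonempty open set of initializations.*

**Significance.** The parameters that (P) ignores have an implicit bias of their own. In the generic setting of Proposition 3.1, with $\Delta<1$, the norm of the next block is the secondary objective whenever $c_1>\Delta$. When the entropy varies along the tie set, it competes exactly like a block of parameters of rate $\lambda_1-\frac12$. When a slow rate decides, the objective involves the curvature of the model. None of this has an analogue for homogeneous models, where fixing $P_1z$ fixes $z$.

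**Intuition.** Near $M$, the quantity that gradient flow decreases exceeds its limit by roughly
$$s^{-2\Delta}N_2+s^{-1}S+(\text{energy of the displacement from }M).$$
The first term is the contribution of the second block to the norm. The second is the cost of satisfying a smoothed margin constraint instead of an exact one. The third decays like $s^{-2c_1}$, and it can be reduced by moving to where $c_1$ is smaller. All three terms vanish, but so does the resistance to motion along $\mathcal T$, since that motion involves only the smaller parameters. The term that decays most slowly determines the limit.

**Proof sketch.** The starting point is an exact form of the normalized dynamics. Use $\sigma=\log s$ as time and denote $d/d\sigma$ by a prime. Put
$$\varepsilon=1/s,\quad \delta_\ell=2(\lambda_1-\lambda_\ell),\quad D=\sum_\ell\varepsilon^{\delta_\ell}P_\ell,\quad N=\sum_\ell\varepsilon^{\delta_\ell}N_\ell(z),\quad k^2=\langle z',Dz'\rangle .$$

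**Lemma 4.1 (Normalized Dynamics).** *Assume A1 to A3 and $s>0$. For almost every $\sigma$ there are $\mu_i>0$ and $h_i\in\partial^\circ q_i(z)$ such that*
$$D(z'+\Lambda z)=\sum_i\mu_ih_i,\qquad q_i(z)=1+\varepsilon\log\frac{|\mu|}{\mu_i},\tag{1}$$
$$N'=-k^2-\varepsilon S(\mu)-\sum_{\ell\ge2}\delta_\ell\,\varepsilon^{\delta_\ell}N_\ell(z).\tag{2}$$

Equation (2) is an exact version of the margin monotonicity of Lyu & Li and Kunin et al. We test (1) against inward directions and distinguish two cases. If $k^2=o(\varepsilon^\delta)$ along a sequence of times, the displacement is negligible and we obtain the KKT condition for $\Phi$. Otherwise we rescale the trajectory by its remaining kinetic energy. The limit solves a linear equation and contains a slow mode, which yields the KKT condition for its rate. Theorem 4.2 uses a separate Lyapunov function for each regime. The proofs are in Apps. B to D.

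## 5 Flatness Can Reverse Norm Minimization

Consider the linear classifier on $\mathbb R^3$ with coefficients
$$\beta=(a^3,\ b^2u^2,\ u^6).$$
The parameters $a,b$ have rate $1/3$ and $u$ has rate $1/6$. For $0<\kappa\le1$, take three training points with
$$y_ix_i=(1,\kappa,0),\qquad(0,0,1),\qquad(3,0,-1).$$

**Proposition 5.1.** *For every $\kappa\in(0,1]$, the global solutions of (P) give exactly the classifiers $(1,0,\beta_3)$ with $1\le\beta_3\le2$.*

1. *If $\kappa<3/4$, gradient flow converges to $(1,0,1)$ from a nonempty open set of initializations.*
2. *If $\kappa>3/4$, it converges to $(1,0,2)$ from a nonempty open set. Moreover, every trajectory with $b(0)\ne0$ that converges to a global solution converges to $(1,0,2)$.*
3. *For every $\kappa$, the normalized minimizers of $\|\theta\|$ subject to $n\mathcal L\le e^{-s}$ give classifiers that converge to $(1,0,1)$ as $s\to\infty$.*

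The second feature has weight zero in every global solution, and its value $\kappa$ does not affect the tie set. It does change the relaxation rate, which equals $\frac13-\frac29\kappa u^2$. The solution of smallest norm stops attracting exactly when this rate drops below $\delta/2=1/6$, so the threshold in Theorem 4.2 is sharp. Beyond the threshold, gradient flow and vanishing weight decay select opposite ends of the tie set.

## 6 A Transition at Rate Gap One Half

We now fix the function class and the data, and vary only the rates. For inputs $(x_0,X)\in\mathbb R\times\mathbb R^{3\times3}$, let
$$f=a^{d_1}x_0+\|u\|^{d_2-2}\,u^\top Xu,\qquad (d_1,d_2)\in\{(3,4),(1,2),(1,4)\}.$$
The rates of $a$ and $u$ are $1/d_1$ and $1/d_2$. With $\alpha=a^{d_1}$ and $(g_0,g_1,g_2)=\|u\|^{d_2/2-1}u$, all three models represent the same classifiers $\alpha x_0+g^\top Xg$. Choose four training points with margins
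$$q_1=\alpha+g_0g_1,\quad q_2=\alpha-g_0g_2,\quad q_3=3g_1g_2,\quad q_4=18\alpha-12(g_1^2+g_2^2).$$

**Proposition 6.1.** *For all three models, the global solutions of (P) are*
$$\alpha=1,\qquad g_0=0,\qquad g_1g_2\ge\tfrac13,\qquad g_1^2+g_2^2\le\tfrac{17}{12}.$$
*The solutions with $g_1g_2=\frac13$ and the following ratios each attract a nonempty open set of initializations. Any other global solution that is a limit of gradient flow has $g_1=g_2$.*

| $(d_1,d_2)$ | $\Delta$ | Tie-breaker | $\max(g_1/g_2,\ g_2/g_1)$ |
|---|---|---|---|
| $(3,4)$ | $1/12$ | norm | $1$ |
| $(1,2)$ | $1/2$ | norm plus entropy | $e^{2\tau_*}\approx2.73$ |
| $(1,4)$ | $3/4$ | entropy | $4$ |

*Here $\tau_*$ is the positive root of $\sinh(2\tau)\cosh^2\tau=3\tau$.*

The norm favors the symmetric classifier. The entropy favors loading one of the two support vectors as heavily as the other constraints allow. At the critical gap, the selected classifier minimizes neither quantity alone.

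## 7 Conclusion

Ties in the asymmetric maximum-margin problem are resolved by a second problem. Its objective is a norm, an entropy or a curvature, according to a comparison of the exponents $2\Delta$, $1$ and $2c_1$. Several questions remain.

**Degenerate ties.** Our analysis is local and requires regularity. Dependent support-vector gradients, which occur in Neural Collapse, are not covered. Nor are support vectors of positive multiplier that lie on a ReLU kink.

**Typical initializations.** Theorem 4.1 allows trajectories on which a slow mode is not excited. We expect these to have measure zero, but prove this only for the model of Section 5.

**Further ties and finite times.** We identify only the first tie-breaker, which may itself have ties. The selection also takes place on the very slow time scale $\log\log(1/\mathcal L)$, so in practice it must compete with noise and discretization.

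## A More Details on Ties

**Normalized convergence.** Write $\theta=e^{\tau\Lambda}\hat\theta$ with $\langle\hat\theta,\Lambda\hat\theta\rangle=1$. Under the hypotheses of Kunin et al., $\hat\theta$ converges to some $\hat\theta_\infty$ and $P_1\hat\theta$ eventually stays away from zero. They prove that $s\to\infty$ and that $s/\langle\theta,\Lambda\theta\rangle^{1/(2\lambda_1)}$ is eventually positive and nondecreasing. Hence $se^{-\tau}$ stays away from zero. Since $s=e^\tau\min_iq_i(\hat\theta)+O(1)$, we get $se^{-\tau}\to\min_iq_i(\hat\theta_\infty)>0$. Thus $z=(e^\tau/s)^\Lambda\hat\theta$ converges, which is A4.

**KKT points.** Project the convex hull of the sets $\partial^\circ q_j(z^*)$, $j\in J$, onto $T_{z^*}F$. The image is compact and convex, and it omits $0$ because an inward vector exists. It therefore generates a closed cone, and the inward vectors are dense in the dual cone. By the bipolar theorem, $dG\ge0$ on inward vectors exactly when the gradient of $G|_F$ is a nonnegative combination of these projected subgradients.

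**Coordinates.** Choose smooth coordinates $(r,\xi,\zeta)$ centered at $z^*$ with $r_i=q_i-1$ for $i\in I$ and $M=\{r=0,\ \xi=0\}$. By the constant rank theorem, we may split $\zeta=(\zeta^a,\zeta^b)$ so that $P_1|_M$ is an embedding in $\zeta^b$ and does not depend on $\zeta^a$.

The Hessian of $N_1$ in $\xi$ is positive definite. The Morse lemma with parameters (Hörmander, 1985, Lemma C.6.1) therefore gives a smooth change of $\xi$, depending on $(r,\zeta)$, after which
$$N_1=N_1(z^*)+\varphi(r,\zeta)+\tfrac12\|\xi\|^2,\qquad\varphi(0,\zeta)=0,\qquad\partial_r\varphi(0,\zeta)=\bar\mu(\zeta).$$
We regard functions on $M$ as functions of $\zeta$. We extend each $V\in T_{z^*}F$ to a constant coordinate field in $\zeta^a$, and write $VG$ for the derivative of $G$ along it.

Let $w=P_1z$, and let $W_\xi(\zeta)$ and $W_\zeta(\zeta)$ be its partial derivatives at $(0,0,\zeta)$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}W_\zeta)^\perp$, and put $W=\Pi W_\xi$. For a tangent vector $X$ with $\xi$-component $\chi$, Definition 3.3 reads $\chi=cW_\xi^\top P_1X$ and $W_\zeta^\top P_1X=0$. Equivalently, $P_1X=W\chi$ and $\chi=cW^\top W\chi$.

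Thus the relaxation rates are the reciprocals of the nonzero eigenvalues of $W^\top W$. Since $\Pi$ does not depend on $\zeta^a$, a simple rate with unit eigenvector $\chi$ satisfies
$$V(1/c)=2\langle(VW_\xi)\chi,W\chi\rangle.\tag{3}$$

**Proof of Proposition 3.1.** This is a Sard argument of the kind used by Drusvyatskiy et al. (2016). Fix $I$. Consider the pairs $(z,\mu)$ such that $q_I=(q_i)_{i\in I}$ is $C^1$ near $z$ and $\nabla N_1=\sum_{i\in I}\mu_i\nabla q_i$ at $z$. This set is semialgebraic, so it is a finite union of smooth manifolds on which $q_I$ is smooth.

For almost every $(t_i)$, the point $(1/t_i)_{i\in I}$ is a regular value of $q_I$ on each of these manifolds. On each of them $dN_1=\sum_i\mu_i\,dq_i$. Near the regular fiber, $N_1$ is therefore locally a function of $q_I$, with gradient $\mu$. So $\mu$ takes countably many values on the fiber. It is continuous on $M$, hence locally constant there. The multipliers of the rescaled problem are $\mu_i/t_i$, and there are finitely many sets $I$. ∎

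## B Proof of Lemma 4.1 and Local Estimates

We use two facts from Kunin et al. (2023, App. A). The first is $\partial^\circ q_i(s^\Lambda z)=s\,s^{-\Lambda}\partial^\circ q_i(z)$. The second is Euler's identity, $\langle h,\Lambda z\rangle=q_i(z)$ for $h\in\partial^\circ q_i(z)$. We also use $d\mathcal L/dt=-\|d\theta/dt\|^2$ almost everywhere (Davis et al., 2020, Lemma 5.2).

**Proof of Lemma 4.1.** Put $p_i=e^{s-q_i(\theta)}$. Then $\sum_ip_i=1$ and $q_i(z)=1-\varepsilon\log p_i\ge1$. Also $d\theta/dt=\mathcal L\,s\,s^{-\Lambda}\sum_ip_ih_i$ for some $h_i\in\partial^\circ q_i(z)$. Euler's identity gives $\langle d\theta/dt,\Lambda\theta\rangle\ge\mathcal Ls$, so
$$\frac{ds}{dt}=\frac{\|d\theta/dt\|^2}{\mathcal L}\ge\frac{\mathcal Ls^2}{\|\Lambda\theta\|^2}.\tag{4}$$
Hence $t\mapsto\sigma$ is locally bi-Lipschitz. Substituting $\theta'=s^\Lambda(z'+\Lambda z)$ and multiplying by $s^{-2\lambda_1}s^{\Lambda}$ gives (1), with $\mu$ a positive multiple of $p$.

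By the chain rule, $\varepsilon'=-\varepsilon$ and $\sum_ip_i'=0$,
$$\sum_i\mu_i\langle h_i,z'\rangle=|\mu|\sum_ip_i\,(\varepsilon\log p_i-\varepsilon p_i'/p_i)=-\varepsilon S(\mu).$$
Pairing (1) with $z'$ now gives $\langle D\Lambda z,z'\rangle=-k^2-\varepsilon S(\mu)$. Differentiating $N=\frac12\langle z,D\Lambda z\rangle$ yields (2). ∎

Let $S_0$ be the constant value of $S$ if the last row of Definition 3.4 is used, and let $S_0=0$ otherwise. Put $\delta_0=\min(\delta,1)$. In every row, $\delta\le\delta_2$ and $\delta/2<\delta_0$. Fix $\eta>0$ smaller than $\delta_0-\delta/2$, and smaller than the distance from $\delta$ to any larger number among $1,\delta_2,\delta_3,\dots$ Define
$$E=N-N_1(z^*)-\varepsilon S_0,\qquad\rho=\|\xi\|+\|r\|+\varepsilon^\eta,\qquad\tilde k=k+\varepsilon^{\delta/2}.$$

**Lemma B.1.** *Let $z^*$ be regular and $V$ inward. At almost every time at which $z$ is close enough to $z^*$ and $\varepsilon$ is small enough, the following hold with constants independent of the trajectory:*
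$$\|r\|=O(\rho\tilde k),\qquad\mu_i=\bar\mu_i+O(k+\rho)\quad(i\in I),\tag{5}$$
$$\xi=-W_\xi^\top w'+O(\rho\tilde k),\qquad W_\zeta^\top w'=O(\rho\tilde k),\tag{6}$$
$$E=\tfrac12\|\xi\|^2+\varepsilon^\delta\Phi+O(\rho\tilde k^2),\tag{7}$$
$$E'\le-k^2-\delta\varepsilon^\delta\Phi+C\rho\tilde k^2,\tag{8}$$
$$\langle(VW_\xi)\xi,w'\rangle+\varepsilon^\delta V\Phi\ge-C(\varepsilon^{\delta/2}k+\rho\tilde k^2),\tag{9}$$
$$E\ge\tfrac12\|\xi\|^2+\varepsilon^\delta(\Phi-C\rho),\qquad\|\xi\|^2+\|r\|\le C(E+\varepsilon S_0).\tag{10}$$

*Proof.* Note that $\|w'\|\le k$. Pair (1) with a smooth vector field $X$, and apply Cauchy–Schwarz to the lower blocks:
$$\langle P_1X,w'\rangle+XN_1+\sum_{\ell\ge2}\varepsilon^{\delta_\ell}XN_\ell=\sum_i\mu_i\langle h_i,X\rangle+O(\varepsilon^{\delta/2}k).\tag{11}$$

*Step 1: multipliers.* Taking $X=\Lambda z$ gives $|\mu|\le C(1+k)$. If constraint $i$ is inactive at $z^*$, then $p_i\le e^{-1/(C\varepsilon)}$. Hence $\mu_i=O((1+k)\varepsilon^2)$, which is $O(\rho\tilde k^2)$.

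Next take $X=V$. We have $Vq_i=0$ for $i\in I$, and $VN_1=V\varphi=O(\|r\|)$. Since $P_1V$ vanishes on $M$,
$$P_1V=(VW_\xi)\xi+O(\|\xi\|^2+\|r\|).\tag{12}$$
By upper semicontinuity of the Clarke subdifferential, $\langle h_j,V\rangle\ge1/C$ for $j\in J$. Therefore
$$\sum_{i\notin I}\mu_i=O(\rho k+\|r\|+\varepsilon^{\delta_0}).$$
Taking $X=\partial_{r_i}$ now gives $\mu_i=\bar\mu_i+O(k+\|r\|+\varepsilon^{\delta_0})$ for $i\in I$.

Fix a small $k_0>0$. If $k\le k_0$, then $p_i$ is bounded below for $i\in I$, so $r=O(\varepsilon)$. If $k>k_0$, then $\|r\|\le\rho k/k_0$. In both cases $\|r\|$ and $\sum_{i\notin I}\mu_i$ are $O(\rho k+\varepsilon^{\delta_0})=O(\rho\tilde k)$. This proves (5). Taking for $X$ the coordinate fields in $\xi$ and in $\zeta$ proves (6). In particular, $\xi=O(\tilde k)$.

*Step 2: entropy.* We claim that
$$\varphi=\varepsilon S(\zeta)+O(\rho\tilde k^2),\quad V\varphi=\varepsilon VS(\zeta)+O(\rho\tilde k^2),\quad\varepsilon S(\mu)\ge\varepsilon S(\zeta)-C\rho\tilde k^2.\tag{13}$$
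If $k>k_0$, this holds because $S(\mu)\ge0$ and $\varphi$, $V\varphi$, $\varepsilon$ are all $O(\rho)$.

If $k\le k_0$, Step 1 gives $\mu=\bar\mu+O(k+\varepsilon^{\delta_0})$. Since $\partial S/\partial\mu_i=\log(|\mu|/\mu_i)$, equation (1) gives
$$r=\varepsilon\nabla S(\bar\mu)+O(\varepsilon k+\varepsilon^{1+\delta_0}),$$
where the gradient is taken in the coordinates $I$. The error is $O(\rho\tilde k^2)$ by the choice of $\eta$. We also have $\varphi=\langle\bar\mu,r\rangle+O(\varepsilon^2)$, $V\varphi=\langle V\bar\mu,r\rangle+O(\varepsilon^2)$ and $\varepsilon S(\mu)\ge\sum_{i\in I}\mu_ir_i$. The claim follows from $\langle\bar\mu,\nabla S(\bar\mu)\rangle=S(\bar\mu)$ and the chain rule.

*Step 3: collecting terms.* In each row of Definition 3.4,
$$\varepsilon(S(\zeta)-S_0)+\sum_{\ell\ge2}\varepsilon^{\delta_\ell}N_\ell(z)=\varepsilon^\delta\Phi(\zeta)+O(\rho\varepsilon^\delta).\tag{14}$$
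The same estimate holds with $V$ applied to $S$, $N_\ell$ and $\Phi$. It also holds with each power of $\varepsilon$ multiplied by its exponent. Combining these with (13) gives (7) from the definition of $E$, gives (8) from (2), and gives (9) from (11) and (12).

Finally, $r\ge0$, so $b:=\langle\bar\mu,r\rangle\ge\|r\|/C$ and $\varphi\ge b-Cb^2$. Gibbs' inequality and $\sum_{i\in I}p_i\le1$ give $b\ge\varepsilon S(\zeta)$. Since $b$ is small, $\varphi\ge\varepsilon S(\zeta)-C\varepsilon^2$ and $\varphi\ge\|r\|/C$. Together with (14) and $E+\varepsilon S_0\ge\varphi+\frac12\|\xi\|^2$, these prove (10). ∎

## C Proof of Theorem 4.1

By A4, Lemma B.1 applies at almost all large times, and $\rho\to0$. We discard the null set of times at which the relations above may fail.

**Case 1: $k^2/\varepsilon^\delta\to0$ along a sequence of times tending to infinity.** Along this sequence $\xi=o(\varepsilon^{\delta/2})$ by (6). Dividing (9) by $\varepsilon^\delta$ and passing to the limit gives $V\Phi(z^*)\ge0$ for every inward $V$. So $z^*$ is a KKT point of $\Phi$.

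**Case 2: $k^2\ge\varepsilon^\delta/C$ at all large times.** Then $\tilde k=O(k)$. The tail energy $K(\sigma)=\int_\sigma^\infty k^2$ is finite by (2), and $K\ge\varepsilon^\delta/C$. Since $E\to0$, integrating (8) gives $E\ge K+\varepsilon^\delta\Phi(z^*)-o(K)$. Comparing with (7),
$$(1-o(1))K\le\tfrac12\|\xi\|^2+o(k^2).\tag{15}$$

*Linearization.* From now on, all matrices are evaluated at $\zeta=0$. The manifold $P_1(M)$ is locally a graph over its tangent space. So there is a smooth function $v=v(w)$, with values in $\operatorname{range}\Pi$, that vanishes on $P_1(M)$ and has derivative $\Pi$ at $P_1z^*$. By (5) and (6),
$$v=W\xi+o(k),\qquad v'=w'+o(k),\qquad\xi=-W^\top v'+o(k).$$
Writing $W^+$ for the pseudoinverse, we obtain
$$WW^\top v'+v=o(k),\qquad\xi=W^+v+o(k).\tag{16}$$

*Rescaling.* For $\nu\in\mathbb N$, the function $K(\sigma)e^{(\delta+1/\nu)\sigma}$ tends to infinity. Let $\sigma_\nu$ minimize it on $[\nu,\infty)$. Then
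$$K_\nu(\tau):=\frac{K(\sigma_\nu+\tau)}{K(\sigma_\nu)}\ge e^{-(\delta+1/\nu)\tau}\qquad(\tau\ge0).$$
Define $v_\nu,\xi_\nu,k_\nu$ by shifting time by $\sigma_\nu$ and dividing by $K(\sigma_\nu)^{1/2}$. We have $\|k_\nu\|_{L^2(0,\infty)}=1$, so $v_\nu$ is bounded in $H^1(0,\infty)$. Along a subsequence, $v_\nu\to\bar v$ weakly in $H^1$ and locally uniformly. By (16), $WW^\top\bar v'+\bar v=0$, and $\xi_\nu\to\bar\xi:=W^+\bar v$ strongly in $L^2_{\rm loc}$. Hence
$$\bar\xi(\tau)=\sum_ce^{-c\tau}\chi_c,\qquad\bar v=W\bar\xi,\qquad W^\top W\chi_c=\chi_c/c,$$
where the sum runs over the relaxation rates.

*A slow mode is present.* By (15), for every $T\ge0$,
$$\int_T^{T+1}e^{-\delta\tau}d\tau\le\limsup_\nu\int_T^{T+1}K_\nu\le\frac12\int_T^{T+1}\|\bar\xi\|^2 .$$
So some $\chi_c$ is nonzero, and the smallest such $c$ satisfies $2c\le\delta$. Fix this $c$. By A6, it is slow and simple. Since $K_\nu$ is decreasing, the same display gives $\limsup_\nu K_\nu(T)\le Ce^{-2cT}$ for $T\ge1$.

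*The KKT condition.* Let $V$ be inward. Divide (9) by $K(\sigma_\nu)$ and integrate over $\tau\in[T,T+1]$. The first term passes to the limit because $\xi_\nu$ converges strongly and $v_\nu'$ converges weakly. For the others, use $\varepsilon^\delta/K(\sigma_\nu)\le Ce^{-\delta\tau}$ and $\int_T^{T+1}k_\nu\le K_\nu(T)^{1/2}$. We obtain
$$\int_T^{T+1}\langle(VW_\xi)\bar\xi,\bar v'\rangle\,d\tau\ge-C\big(e^{-\delta T}+e^{-(\delta/2+c)T}\big)=-o(e^{-2cT}).$$
As $T\to\infty$, the left side equals
$$-c\,\langle(VW_\xi)\chi_c,W\chi_c\rangle\int_T^{T+1}e^{-2c\tau}d\tau+o(e^{-2cT}).$$
Thus $\langle(VW_\xi)\chi_c,W\chi_c\rangle\le0$, and (3) gives $Vc\ge0$. The rate $c$ was chosen independently of $V$, so $z^*$ is a KKT point of $c$. ∎

## D Proof of Theorem 4.2

Here $F=M$, $W=W_\xi$ and $\|W\|^2=1/c_1$. Write $G^*=G(z^*)$. Every feasible point of $M$ near $z^*$ is regular, so Lemma B.1 applies there too, in the same chart.

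Choose a small closed ball $B$ in the $\zeta$ variables such that, on its feasible part, $0$ is the only minimizer and the only KKT point of $G$. By compactness, for all small $\gamma>0$,
$$\zeta\in\partial B\ \text{ and }\ \min_iq_i(0,0,\zeta)\ge1-\gamma\quad\Longrightarrow\quad G(\zeta)>G^*+2\gamma.\tag{17}$$
The point $z$ is always feasible. So the constraint condition in (17) holds for its $\zeta$ coordinate whenever $r$ and $\xi$ are small. Also, by (4), $s\to\infty$ on any trajectory on which $z$ stays bounded.

**Initializations.** Moving in an inward direction gives $\zeta_0\in\operatorname{int}B$ with $G(\zeta_0)<G^*+\gamma/4$ at which all constraints outside $I$ are strict. For small $\xi_0$ and large $s_0$, put
$$r_0=s_0^{-1}\nabla S(\bar\mu(\zeta_0)),\qquad\theta_0=s_0^\Lambda\,z(r_0,\xi_0,\zeta_0).$$
Then $\sum_{i\in I}e^{-q_i(\theta_0)}=e^{-s_0}$, and the other loss terms are exponentially smaller. Hence $s(\theta_0)=s_0$ and $z=z(r_0,\xi_0,\zeta_0)$, up to errors exponentially small in $s_0$. The conditions imposed on $\theta_0$ below are strict inequalities between continuous functions, so they hold on an open set. We denote the initial time by $\sigma_0$.

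### D.1 The case $G=\Phi$

Put $\Psi=E/\varepsilon^\delta$. By (6), $\|\xi\|^2\le k^2/c_1(\zeta)+C\rho\tilde k^2$. Since $c_1>\delta/2$ near $z^*$, estimates (7) and (8) give
$$\Psi'=\frac{E'+\delta E}{\varepsilon^\delta}\le-\frac{k^2}{C\varepsilon^\delta}+C\rho.\tag{18}$$
Take $\xi_0=0$. Initially $\varphi=\varepsilon S(\zeta_0)+O(\varepsilon^2)$, so $\Psi(\sigma_0)<G^*+\gamma/2$ for large $s_0$, by (14).

Consider the maximal interval on which $z$ is in the neighborhood of Lemma B.1, $\zeta\in\operatorname{int}B$ and $\Psi<G^*+\gamma$. On it, (10) gives $\rho\le C\varepsilon^\eta$ and $\Phi(\zeta)\le\Psi+C\varepsilon^\eta$. Then (18) gives $\Psi\le\Psi(\sigma_0)+Cs_0^{-\eta}$. For large $s_0$, these bounds and (17) exclude every way of leaving. So the interval is infinite, and $r,\xi\to0$.

Since $\Psi$ is bounded below and $\rho$ is integrable, (18) shows that $\Psi$ converges and $\int k^2\varepsilon^{-\delta}<\infty$. Choose times tending to infinity along which $k^2/\varepsilon^\delta\to0$ and $\zeta$ converges. The limit is feasible, and it is a KKT point of $\Phi$ by the argument of Case 1 in App. C. It is therefore $0$. By (6) and (7) along these times, $\lim\Psi=G^*$. Now (10) gives $\limsup\Phi(\zeta)\le G^*$ along the whole trajectory, so $\zeta\to0$.

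### D.2 The case $G=c_1$

Shrink $B$ and $\gamma$ so that, on $B$, we have $c_1>\frac34G^*$ and all other rates exceed $G^*+2\gamma$. We may also assume that there is $\delta'$ with $2(G^*+\gamma)<\delta'<\delta$, and that $\eta<\delta-\delta'$. Define
$$v=w-P_1z^*,\qquad R=\frac{2E}{\|v\|^2},\qquad\omega=\sqrt E+\varepsilon^\eta .$$
The quotient $R$ is modeled on the control function of Kurdyka et al. (2000). Fix a small $\omega_0>0$, and consider the region
$$\zeta\in\operatorname{int}B,\qquad E>\varepsilon^{\delta'},\qquad\omega<\omega_0,\qquad R<G^*+\gamma.\tag{19}$$

*Estimates in the region.* Here $\varepsilon^\delta\le\omega E$ and $\varepsilon\le\omega\sqrt E$. By (10) and $\Phi\ge0$,
$$\rho=O(\omega),\qquad\|\xi\|^2\le2E(1+C\omega),\qquad v=W\xi+O(\omega\sqrt E).$$
Consequently
$$R\ge c_1(\zeta)-C\omega\ge G^*/2.\tag{20}$$
By (6) and (7), $E\le C\tilde k^2\le C(k^2+\omega E)$. Hence $E\le Ck^2$ and $\tilde k=O(k)$. Using (6) and (7) again,
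$$-\langle v,w'\rangle=\|\xi\|^2+O(\omega k^2)=2E+O(\omega k^2).$$
Put $Y=k^2/E\ge1/C$ and
$$Z=\frac{k^2-\|w'\|^2+\|w'+Rv\|^2}{E}\ge0.$$
Expanding the square gives $Z=Y-2R+O(\omega Y)$, so $Y\le C(1+Z)$. From (8) and the formula for $\langle v,w'\rangle$,
$$(\log E)'\le-Y+C\omega Y\le-1/C,\qquad(\log\|v\|^2)'=-2R+O(\omega Y).$$
Subtracting, we obtain
$$(\log R)'\le-Z+C\omega Y\le-Z/2+C\omega.\tag{21}$$

*The trajectory stays in the region.* As long as (19) holds, $\omega$ decreases exponentially, so $\int\omega\le C\omega(\sigma_0)$. By (20) and (21),
$$R\le R(\sigma_0)e^{C\omega(\sigma_0)},\qquad\int Z\le C,\qquad\int\omega Y\le C\omega(\sigma_0).$$
Integrating the equation for $\log\|v\|^2$ and using $2R<\delta'$ then gives
$$E\ge C^{-1}E(\sigma_0)e^{-\delta'(\sigma-\sigma_0)}.$$

Take for $\xi_0$ a small nonzero top eigenvector of $W^\top W$ at $\zeta_0$. As $s_0\to\infty$, we have $E(\sigma_0)\to\frac12\|\xi_0\|^2$, and $R(\sigma_0)$ tends to $c_1(\zeta_0)+O(\|\xi_0\|)$. Choose first $\xi_0$ small and then $s_0$ large. Then $\omega(\sigma_0)$ is as small as we wish, $R(\sigma_0)<G^*+\gamma/2$, and $E(\sigma_0)>2Cs_0^{-\delta'}$. The bounds above preserve the last three conditions in (19), while (17) and (20) preserve the first. So (19) holds forever, and $r,\xi\to0$.

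*Convergence.* By (21), $R$ has a limit $R_\infty\le G^*+\gamma$. Choose times tending to infinity along which $Z\to0$, $\zeta\to\bar\zeta$ and $\xi/\sqrt{2E}\to\chi$. Along them $k=O(\sqrt E)$, so $\|\chi\|=1$ and $w'/\sqrt{2E}\to-R_\infty W\chi$, with $W$ evaluated at $\bar\zeta$. By (6), $\chi=R_\infty W^\top W\chi$. Thus $R_\infty$ is a relaxation rate at $\bar\zeta$, and it can only be $c_1(\bar\zeta)$.

Now apply (9) at the feasible point $\bar\zeta$ and divide by $E$. In the limit, $\langle(VW)\chi,W\chi\rangle\le0$ for every inward $V$. By (3), $\bar\zeta$ is a KKT point of $c_1$, so $\bar\zeta=0$ and $R_\infty=G^*$. Finally, (20) gives $\limsup c_1(\zeta)\le G^*$ along the whole trajectory, so $\zeta\to0$. ∎

## E Proofs of Propositions 5.1 and 6.1

**Proof of Proposition 5.1.** The constraints are $a^3+\kappa b^2u^2\ge1$ and $1\le u^6\le3a^3-1$. Suppose a feasible point has $a^2+b^2\le1$. Then $a^3\ge2/3$, $u^6\le2$ and $1-a^3\le2^{1/3}(1-a^2)$. If $a<1$, this says that $1+a^2/(1+a)\le2^{1/3}$, which is false because $a>0.87$. So the global solutions are $a=1$, $b=0$, $1\le u^6\le2$.

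Take $I=\{1\}$, so that $\bar\mu_1=1/9$. On $Q$,
$$N_1=\tfrac16+\tfrac12c(u)b^2+O(b^4),\qquad c(u)=\tfrac13-\tfrac29\kappa u^2>0.$$
Hence every global solution is regular, with $M=\{(1,0,u)\}$ and the single relaxation rate $c(u)$. Here $\delta=1/3$ and $\Phi=u^2/12$.

If $\kappa<3/4$, then $c(1)>1/6$, and Theorem 4.2 at $u=1$ gives part 1. If $\kappa>3/4$, the rate is slow at every global solution and is strictly decreasing in $|u|$. Its only KKT points have $u^6=2$, and Theorem 4.2 applies there.

For the rest of part 2, let a trajectory with $b(0)\neq0$ converge to a global solution with rate $c<1/6$. In normalized variables, (1) gives $b'=(2\kappa u^2\mu_1-\frac13)b$. By (5), $b'/b=-c+O(k)+o(1)$. Since $\int k^2<\infty$, we get $|b|=\varepsilon^{c+o(1)}$. In Case 1 of App. C, we would have $k\ge|b'|=(c+o(1))|b|\gg\varepsilon^{1/6}$ along the defining sequence, a contradiction. So Case 2 holds, and the limit is a KKT point of $c$.

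For part 3, a normalized minimizer is feasible and has $s^{-2/3}\|\theta\|^2=a^2+b^2+s^{-1/3}u^2$. The competitor $\theta=(s+\log3)^\Lambda(1,0,1)$ bounds this quantity by $1+s^{-1/3}+O(1/s)$. Feasibility gives $a^2+b^2\ge1$ and $u^2\ge1$. Therefore $a^2+b^2\to1$ and $u^2\to1$, and the classifier converges to $(1,0,1)$. ∎

**Proof of Proposition 6.1.** Feasibility requires $g_1g_2>0$. Hence $\min(q_1,q_2)\le\alpha$, with equality only if $g_0=0$. This gives the stated set of global solutions. Writing $g_1/g_2=e^{2\tau}$, it becomes
$$\tfrac23\cosh2\tau\le\|g\|^2\le\tfrac{17}{12},$$
with corners at $\tau=\pm\log2$.

Near this set, $(\alpha,g)$ are smooth coordinates. With $I=\{1,2\}$ we have $Q=M=\{\alpha=1,\ g_0=0\}$, so there are no relaxation rates. The multipliers satisfy $\bar\mu_1g_1=\bar\mu_2g_2$ and $|\bar\mu|=d_1^{-2}$. The two walls meet transversally, so every global solution is regular. We find
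$$N_2=\frac{\|g\|^{4/d_2}}{2d_2},\qquad S=\frac{H(\tau)}{d_1^2},\qquad H(\tau)=\log(2\cosh\tau)-\tau\tanh\tau,$$
and $H'(\tau)=-\tau/\cosh^2\tau$.

For $(3,4)$, the potential is $N_2$. Its only KKT points are its minimizers, at $\tau=0$ on the lower wall.

For $(1,4)$, the potential is $H$. Its KKT points are the points with $\tau=0$ and the corners. The corners are strict minimizers, with ratio $4$.

For $(1,2)$, the potential increases with $\|g\|$, so every KKT point lies on the lower wall. There $\Phi=\frac16\cosh2\tau+H(\tau)$, and
$$\frac{d\Phi}{d\tau}=\frac{\tau}{3\cosh^2\tau}\left(\frac{\sinh(2\tau)\cosh^2\tau}{\tau}-3\right).$$
The quotient in parentheses increases strictly in $|\tau|$, from $2$ at the origin to more than $4$ at $\log2$. So the KKT points are $\tau=0$ and the strict minimizers $\tau=\pm\tau_*$, where $\tau_*\approx0.502$.

In each case, Theorem 4.2 gives the attraction statement and Theorem 4.1 excludes all other limits with $\tau\neq0$. ∎
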